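\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal tracks locally determine a planar swimmer with generic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A swimming copepod is often recorded as a moving point, with its legs unresolved. We ask how much of a planar swimmer can be read from the tracks of its normal energy extremals, seen as unparametrized curves. We prove that, for a generic cost and at postures satisfying a maximal rank condition, the tracks locally determine the number of shape variables, the equations of motion, and the cost up to a constant factor. More precisely, any swimmer with no more shape variables that reproduces an open set of tracks is isomorphic to the given one near a dense set of the postures concerned. This applies to copepods with two legs or with at least four. Euler elasticae show that genericity cannot be dropped. Under rank conditions, we classify the $(2,3,5)$ structures, and the rank two sub-Riemannian submersions onto the plane, whose tracks are elasticae: locally they are quotients of a rolling sphere, a rolling hyperbolic plane, or the Cartan group. For the copepods above, elastica tracks are nowhere dense for every quadratic cost.
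\end{abstract}

\maketitle

\section{Introduction}

Copepod nauplii are a fraction of a millimetre long, and they travel by beating their legs. It is much easier to follow the animal than to resolve its legs. Studies of its behavior therefore often report \emph{tracks}, the curves drawn by one point of the body \cite{Bradley,Paffenhofer}.

At low Reynolds number the velocity of the body is linear in the velocities of the legs, and the power is quadratic in them. Efficient swimming is thus a geodesic problem in sub-Riemannian geometry. For the stiff-legged copepod of Takagi \cite{Takagi}, motion along a line was studied in this way in \cite{BCRT}. Balisacan, Chyba, Shanbrom and Wilkens \cite{BCSW} treated a two-legged copepod which can also turn, and computed optimal motions numerically. They compared the resulting tracks with laboratory tracks as evidence for the model. They also noticed that some tracks resemble Euler elasticae, and asked why. Their work raises two questions. If a model produces the right tracks, must it be the right model? And which swimmers have elasticae as their tracks?

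The first question belongs to inverse optimal control. When the equations of motion are known and the whole state is observed, it is the problem of projective rigidity. Jean, Maslovskaya and Zelenko \cite{JMZ1,JMZ2} showed that unparametrized geodesics determine the metric up to a constant for generic analytic metrics on a given distribution, and for all metrics on certain distributions, including those with growth vector $(2,3,5)$. Sinkule and Zelenko \cite{SZ} recently obtained a theorem of Levi-Civita type in step two. When only an output is observed, theorems of Takens type \cite{GK,Takens} recover a flow up to conjugacy. They do not separate positions from momenta, so they yield neither a shape space nor a cost. We know of no earlier result that recovers the configuration space, the distribution and the metric from a planar projection of the geodesics.

Here we answer the first question affirmatively for a generic cost (Theorem \ref{thm:main}). The answer is local, requires a maximal rank condition on the postures, and concerns competing models with no more shape variables. Nothing else is assumed about the competitor. For two shape variables the cost may be arbitrary if the tracked point is generic. The idea is as follows. Over a single posture of any swimmer, the derivatives of the curvature of the track are polynomials in the momenta. Across postures of a generic swimmer, they vary so irregularly that no polynomial family of this dimension meets infinitely many postures. Hence postures of the competitor must correspond to postures of the original.

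Elasticae are known to be the tracks of a sphere or hyperbolic plane rolling on a plane \cite{J1,J2}, of the Cartan group \cite{Sachkov}, and of the Engel, flat Martinet and bicycle geometries \cite{ABLMS}. The authors of \cite{ABLMS} ask for a reason behind this list. Theorem \ref{thm:elastica} shows that it comes from one bracket identity, which is necessary as well as sufficient for $(2,3,5)$ structures and for rank two sub-Riemannian submersions, under rank conditions. We then show that elasticae are nowhere dense among the tracks of a copepod with two legs or at least four, for every quadratic cost. For small displacements, we also show that the minimizers of the boundary value problem in which \cite{BCSW} observed the resemblance are not elasticae.

\section{Methods}

All objects are smooth. A property is \emph{generic} if it holds on a countable intersection of open dense sets, in the topology of $C^\infty$ convergence on compact sets.

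\subsection{Model}

The position of the body is $z=x+iy\in\C$, its orientation is $\phi$, and its posture $\theta$ lies in a manifold $S$ of dimension $k$. A \emph{swimmer} is a quadruple $\Sigma=(S,A,\omega,g)$. Here $A$ is a complex $1$-form on $S$, $\omega$ is a real $1$-form, and the \emph{cost} $g$ is a Riemannian metric. The body moves according to
\begin{equation}\label{eq:motion}
\dot z=e^{i\phi}A(\dot\theta),\qquad \dot\phi=\omega(\dot\theta).
\end{equation}
These equations define a distribution $D$ of rank $k$ on $Q=S\times SE(2)$. We call a posture \emph{nondegenerate} if $A$ has real rank two there and $D$ has the maximal growth vector, which is $(2,3,5)$ for $k=2$ and $(k,k+3)$ for $k\ge3$.

An \emph{isomorphism} from $\Sigma$ to $\tilde\Sigma$ is a diffeomorphism $F\colon S\to\tilde S$ such that
$$F^*\tilde A=e^{i\tau}A,\qquad F^*\tilde\omega=\omega-d\tau,\qquad F^*\tilde g=cg$$
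for a real function $\tau$ and a constant $c>0$. It relabels the postures, the body axis and the unit of energy.

A \emph{marker} is a function $\xi\colon S\to\C$. Following the point $z+e^{i\phi}\xi(\theta)$ instead of $z$ replaces $A$ by $A_\xi=A+d\xi+i\xi\omega$, and leaves the control problem unchanged.

\subsection{Equations of Motion}

Our main example is the copepod with $n$ legs at angles $\theta_1<\dots<\theta_n$ to its axis. Put $C_r=\sum_je^{ir(\theta_j+\phi)}$. In complex notation, the force and torque balances of \cite{BCSW} read $\eta_1=\eta_2=0$, where
\begin{equation}\label{eq:copepod}
\eta_1=3n\,dz-C_2\,d\bar z+2\,dC_1,\qquad
\eta_2=\Im(\bar C_1\,dz)+m_0\,d\phi+\tfrac23\sum_jd\theta_j .
\end{equation}
The constant $m_0$ is the total rotational drag. The legs contribute $2n/3$, and we allow any $m_0\ge 2n/3$. For $n=2$ we take $m_0=2$, as in \cite{BCSW}. With $\chi=(\theta_1-\theta_2)/2$ and $\zeta=(\theta_1+\theta_2)/2$, the two-legged equations become
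\begin{equation}\label{eq:two}
\dot z=e^{i(\phi+\zeta)}\Big(\frac{\sin\chi}{1+\sin^2\chi}\,\dot\chi-\frac i3\cos\chi\,\dot\zeta\Big),\qquad
\dot\phi=\frac{\cos2\chi-3}{6}\,\dot\zeta .
\end{equation}
The cost used in \cite{BCSW} is the flat metric $d\theta_1^2+d\theta_2^2$.

\subsection{Maximum Principle}

We minimize $\int g(\dot\theta,\dot\theta)\,dt$ subject to \eqref{eq:motion}. For a multiplier $\lambda=(p,\ell)\in\C\times\R$ set
$$\Omega_\lambda=\Re\big(\bar p\,(dA+i\omega\wedge A)\big)+\ell\,d\omega,\qquad
\Gamma(v)\lambda=\big(-i\omega(v)p,\ \Im(\bar pA(v))\big),$$
and define the skew operator $\Omega^\sharp_\lambda$ by $g(\Omega^\sharp_\lambda v,\cdot)=\Omega_\lambda(v,\cdot)$. The normal extremals are the solutions of Wong's equations
\begin{equation}\label{eq:wong}
\dot\theta=v,\qquad \nabla_vv=\Omega_\lambda^\sharp v,\qquad \dot\lambda=\Gamma(v)\lambda ,
\end{equation}
and their short arcs are minimizing \cite{Montgomery}. From now on, extremals are normal. We write $\delta$ for differentiation along their flow. A \emph{polynomial} will mean a polynomial in $(v,\lambda)$ whose coefficients are smooth functions of the configuration. Thus $\delta$ raises degrees by one.

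For a second multiplier $\nu$, put $\delta\nu=\Gamma(v)\nu$. In coordinates on $S$, define polynomial matrices $M_j$ and $M_j'$ by
$$M_j\nu=\delta^j\big(\Omega_\nu(v,\cdot)\big),\qquad M'_j\nu=\delta^j\big(\Omega_\nu(v,\cdot)\wedge g(v,\cdot)\big),\qquad j\ge0 .$$
A point $(\theta,v,\lambda)$ is \emph{regular} if the $M_j$ have no common kernel, and \emph{strongly regular} if the $M_j'$ have none. Both notions make sense when the real coordinates of $(v,\lambda)$ are given complex values. The second implies the first, by the Leibniz rule. If one complex point over $\theta$ is regular, then the real regular points over $\theta$ are dense.

At a nondegenerate posture with $k\ge3$, the map $\lambda\mapsto\Omega_\lambda$ is injective. For $k=2$, let $J$ be rotation by a right angle, and write
$$\Omega^\sharp_\lambda=b_\lambda J,\qquad \delta b_\lambda=a_\lambda(v).$$
The growth vector is $(2,3,5)$ exactly when $\lambda\mapsto(b_\lambda,a_\lambda)\in\R\times T^*_\theta S$ is bijective. In that case regular points exist over $\theta$. Indeed, $\delta^2b_\nu$ is $b_\lambda a_\nu(Jv)$ plus terms free of $\lambda$, so for $v\ne0$ and large $b_\lambda$ the equations $b_\nu=\delta b_\nu=\delta^2b_\nu=0$ force $\nu=0$.

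\subsection{Tracks}

The \emph{track} of an extremal is the oriented, unparametrized curve $z(t)$, taken where $\dot z\neq0$. Let $\sigma_j$ be the $j$th derivative of its curvature $\kappa$ with respect to arc length, and let $\sigma^m=(\sigma_0,\dots,\sigma_{m-1})$. Writing $Z=\delta z$, we have $\sigma_j=P_j/|Z|^{3j+3}$ for the polynomials
\begin{equation}\label{eq:P}
P_0=\Im(\bar Z\,\delta Z),\qquad P_{j+1}=|Z|^2\,\delta P_j-\tfrac{3j+3}{2}\,P_j\,\delta|Z|^2 .
\end{equation}
They do not depend on $z$ or $\phi$. Multiplying $(v,\lambda)$ by a positive number only rescales time, so we take initial conditions in
$$E=\{(\theta,v,\lambda): |A(v)|=1\},\qquad \dim E=2k+2 .$$
On each fibre $E_\theta$ we have $\sigma_j=P_j$. Following the extremals by arc length of the track defines a vector field $Y$ on $E$, with $Y\theta=v$ and $Y\sigma_j=\sigma_{j+1}$.

We say that $\tilde\Sigma$ \emph{reproduces} a set $U\subset E$ if the track germ of each point of $U$ is, up to a motion in $SE(2)$, the track germ of some point of $\tilde E$.

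\section{Results}

\begin{theorem}\label{thm:main}
Fix $(S,A,\omega)$ with $k\ge2$. For a generic cost $g$ the following holds. Let $U\subset E$ be a nonempty open set lying over nondegenerate postures, and let $\tilde\Sigma$ be any swimmer with $\tilde k\le k$ that reproduces $U$. Then $\tilde k=k$. Moreover, each posture in an open dense subset of the projection of $U$ has a neighborhood on which $\Sigma$ is isomorphic to an open piece of $\tilde\Sigma$.

If $k=2$, the same holds for every fixed cost when $A$ is replaced by $A_\xi$ for a generic marker $\xi$.
\end{theorem}

Some bound on $\tilde k$ is needed, since one can always add a shape variable that has no effect on the body. The proof occupies Sections \ref{sec:generic}--\ref{sec:cost}.

The second theorem assumes no symmetry. Tracks and the polynomials \eqref{eq:P} are defined as before, with $\delta$ the derivative along the geodesic flow on $T^*Q$. An \emph{elastica} is a curve with $\kappa''+\kappa^3/2=C\kappa$ for some constant $C$.

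\begin{theorem}\label{thm:elastica}
Let $D$ be a bracket generating distribution of rank two on a manifold $Q$, equipped with a metric. Let $z\colon Q\to\C$ be a map whose differential is invertible on $D$. Let $X_1,X_2$ be the sections of $D$ that project to $\partial_x,\partial_y$, and let $X_3=[X_1,X_2]$. Assume that either
\begin{enumerate}
\item[(i)] the growth vector begins with $(2,3,5)$ everywhere, or
\item[(ii)] $X_1,X_2$ are orthonormal and $X_3$ is nowhere zero.
\end{enumerate}
Suppose the covectors whose track germs are elasticae are dense in some open subset of $T^*Q$. Then, near each point below this subset, $X_1,X_2$ are orthonormal for a constant multiple of the metric, and there is a constant $\beta$ with
\begin{equation}\label{eq:brackets}
[X_1,[X_1,X_3]]=[X_2,[X_2,X_3]]=\beta X_3,\qquad [X_1,[X_2,X_3]]=[X_2,[X_1,X_3]]=0 .
\end{equation}
Conversely, these conditions imply that all tracks are elasticae. If also $\dim Q=5$, every elastica germ occurs, up to a rigid motion.
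\end{theorem}

\begin{example}\label{ex:rolling}
Let $(S,g)$ be a disc of constant curvature $c\ne0$. Let $A$ be a complex orthonormal coframe, and define $\omega$ by $dA+i\omega\wedge A=0$. Then \eqref{eq:motion} describes $S$ rolling on the plane. All postures are nondegenerate, and the structure equations of $S$ give \eqref{eq:brackets} with $\beta=-c$. Hence all these swimmers have the same tracks. Different values of $c$ give non-isomorphic swimmers, because an isomorphism preserves the metric $|A|^2$. So Theorem \ref{thm:main} fails without genericity.
\end{example}

Relations \eqref{eq:brackets} define a Lie algebra spanned by $X_1$, $X_2$, $X_3$, $[X_1,X_3]$ and $[X_2,X_3]$. These five fields are independent in Example \ref{ex:rolling} and, for $\beta=0$, in the Cartan group. Every geometry in Theorem \ref{thm:elastica} is therefore locally a homogeneous quotient of a rolling sphere, a rolling hyperbolic plane, or the Cartan group.

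\subsection{Generic Costs}\label{sec:generic}

The next lemma is what separates postures from momenta. It uses transversality at many points at once. In a related spirit, Kruglikov and Matveev \cite{KM} use many points to exclude polynomial first integrals.

\begin{lemma}\label{lem:finite}
Let $m=3k+7$. The following holds for a generic cost, and also for any fixed cost and a generic marker.
\begin{enumerate}
\item[(G1)] For every polynomial map $P\colon\R^{k+3}\to\R^m$, the set $\sigma^m(E_\theta)$ meets the image of $P$ for only finitely many nondegenerate postures $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of such maps of degree at most a given number, and choose $l>\dim\mathcal P$. Let $\mathcal X$ be the manifold of tuples $(e_1,\dots,e_l,y_1,\dots,y_l,P)$, where $y_i\in\R^{k+3}$, $P\in\mathcal P$, and the $e_i$ are points $(\theta,v,\lambda)$ with $A(v)\ne0$ over distinct nondegenerate postures. Define
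$$\Phi_g\colon\mathcal X\to\R^{ml},\qquad \Phi_g=\big(\sigma^m(e_i)-P(y_i)\big)_{i=1}^l .$$
It suffices to show that $\Phi_g$ has no zero for generic $g$. Note that
$$\dim\mathcal X=l(3k+6)+\dim\mathcal P<ml.$$

We first show that variations of $g$ supported near $\theta$ move $\sigma^m(\theta,v,\lambda)$ in every direction. Since $A$ has rank two, there is a vector $u\perp v$ with $\Im(\overline{A(v)}A(u))\neq0$. Choose coordinates near $\theta$ in which the curve $\theta(t)$ is $(t,0,\dots,0)$ and $\nabla x_2=u$ at $t=0$. Replace $g$ by $e^{2\epsilon f}g$, where $f$ is $x_1^jx_2$ times a cutoff, and keep the initial condition fixed. As $f$ vanishes on the curve, the only forcing term in the linearization of \eqref{eq:wong} is
$$g(v,v)\nabla f=g(v,v)\,t^ju+O(t^{j+1}).$$
The first variation of $\theta(t)$ is therefore a nonzero multiple of $t^{j+2}u$, up to higher order, and those of $\phi$ and of arc length are $O(t^{j+2})$. By the choice of $u$, the first variation of $\kappa$ vanishes to order exactly $j$. Thus $\sigma_j$ moves while $\sigma_0,\dots,\sigma_{j-1}$ do not. Taking $j=0,\dots,m-1$ proves the claim.

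Let $\mathcal K\subset\mathcal X$ be compact. The costs for which $\Phi_g$ has no zero on $\mathcal K$ form an open set. Variations at distinct postures are independent. By compactness, any $g$ therefore belongs to a finite-dimensional family $g_s$, with $g_0=g$, such that $(s,x)\mapsto\Phi_{g_s}(x)$ is a submersion near $\{0\}\times\mathcal K$. There its zero set has smaller dimension than the parameter space, so almost every small $s$ gives no zero on $\mathcal K$. This proves density. Countably many compact sets cover $\mathcal X$.

A change of marker does not alter the extremals, so we keep their original labels. A variation of $\xi$ equal to $iA_\xi(v)t^{j+2}$ along $\theta(t)$ again changes $\kappa$ at order exactly $j$. Now let $\mathcal X$ consist of all tuples over distinct postures. For $\mathcal K$ compact and $c>0$, consider the markers giving a zero in $\mathcal K$ at which $|A_\xi(v)|\ge c$ for each $e_i$. They form a closed set. The preceding argument, applied with $c/2$, shows that it is nowhere dense.
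\end{proof}

\begin{lemma}\label{lem:generic}
Let $k\ge3$. For a generic cost, conditions (G2) and (G3) hold on an open dense set of nondegenerate postures, and (G4) holds.
\begin{enumerate}
\item[(G2)] There is a complex $v\neq0$ with $g(v,v)=0$ such that $(\theta,v,0)$ is strongly regular.
\item[(G3)] $A\circ\Omega_\lambda^\sharp\ne0$ for some $\lambda$.
\item[(G4)] On each connected open subset of $S$, every first integral of the geodesic flow of $g$ that is a quadratic form in $v$ is a constant multiple of $g(v,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions (G2) and (G3) are open in $\theta$. Using a countable dense set of postures, it is enough to obtain each condition at one posture $\theta$, for an open dense set of jets of $g$.

For (G4) we use \cite[Theorem 5]{KM}. It gives an open dense set of jets at $\theta$, of some finite order, for which no connected neighborhood of $\theta$ carries a quadratic integral other than the multiples of $g$. If (G3) fails, then the $g$-dual of $\Re A$ lies in the common kernel of the $\Omega_\lambda$. That kernel is a proper subspace independent of $g$, so (G3) is generic.

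For (G2) we first construct a Lorentzian example. In coordinates centered at $\theta$, take the vector and covector
$$u(t)=(1,t,\dots,t^{k-1}),\qquad \eta(t)=(-t-t^{k+2},\,1,\,t^k,\,0,\dots,0),$$
so that $\eta(u)=0$. Freeze $\Omega_\nu$ at $\theta$ and suppose that $\Omega_\nu(u(t),\cdot)\wedge\eta(t)=0$ for all $t$. Then $\Omega_\nu(u(t),\cdot)=q(t)\eta(t)$, where $q$ is a polynomial by the second component. The third component has degree less than $k$, so $q=0$. Hence $\Omega_\nu=0$ and $\nu=0$. Thus finitely many Taylor coefficients of the wedge product determine $\nu$. By continuity, for small $\epsilon>0$ the same is true of $\epsilon^{-1}\Omega_{\nu(t)}(\dot c,\cdot)\wedge\eta$ along the curve $c(t)=\epsilon\int_0^tu$, where $\dot\nu=\Gamma(\dot c)\nu$.

Choose new coordinates in which $c(t)=(t,0,\dots,0)$ and $dx_2=\eta$ along $c$. For the metric $2\,dx_1dx_2+\sum_{j\ge3}dx_j^2$, the curve $c$ is a null geodesic whose dual covector is $\eta$. So this metric satisfies (G2).

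The entries of $M'_j(\theta,v,0)$ are polynomials in $v$, in a finite jet of $g$, and in $1/\det g$. Consider the pairs formed by a complex nondegenerate jet and a nonzero null vector. They form a variety which projects submersively to the jets. The finitely many $M_j'$ used above have no common kernel on a nonempty Zariski open subset of it. The image of that subset is constructible and has interior, so it contains a nonempty Zariski open set. Such a set meets the real positive definite jets in an open dense set.
\end{proof}

For $k=2$, condition (G3) is automatic, and we will not need (G2) or (G4). In the next two subsections we assume (G1), and also the conclusions of Lemma \ref{lem:generic} if $k\ge3$. We will find an isomorphism on some nonempty open subset of the projection of $U$. Applying this to every open subset of $U$ proves Theorem \ref{thm:main}. We may therefore shrink $U$ freely. In particular, we assume that its points are regular and, if $k\ge3$, that (G2) and (G3) hold below it.

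\subsection{Recovering the Legs}\label{sec:legs}

Put $r=2k+2$.

\begin{proposition}\label{prop:chart}
The map $\sigma^r\colon U\to\R^r$ is a local diffeomorphism at some point.
\end{proposition}

\begin{proof}
Let $i\ge0$ be the largest integer such that $\sigma^i$ is a submersion somewhere in $U$, and suppose $i<r$. Near such a point, $\sigma_i$ is a function of $\sigma^i$. Hence $\kappa$ satisfies a differential equation of order $i$. All extremals starting in a small connected level set $\Lambda$ of $\sigma^i$ thus have the same curvature function $\kappa(s)$ for small $s$.

Apply (G1) with constant maps $P$. For each small $s$, the posture $\theta(s)$ takes finitely many values on $\Lambda$, and so only one. These extremals therefore share the curve $\theta(s)$ and the vector $v$, and hence also the time parametrization. By \eqref{eq:wong}, the difference $\nu$ of two of their multipliers satisfies $\Omega_\nu(v,\cdot)=0$ along the curve. Regularity gives $\nu=0$. So $\Lambda$ is a point, although it has dimension $r-i>0$.
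\end{proof}

\begin{proposition}\label{prop:legs}
We have $\tilde k=k$. After shrinking $U$, its projection can be identified with an open subset of $\tilde S$, and the body axis of $\tilde\Sigma$ can be chosen, so that $\tilde A=A$ and $\tilde\omega=\omega$. Moreover, the extremals starting in $U$ are then, for short times, reparametrized extremals of $\tilde g$.
\end{proposition}

\begin{proof}
\emph{Matching the flows.} Shrink $U$ so that $\sigma^r$ maps it diffeomorphically onto an open set $V$. Then $\sigma_r=G(\sigma^r)$ for a function $G$ on $V$. By hypothesis, $\tilde\sigma^r$ maps the set
$$\tilde E_0=\{\tilde e\in\tilde E:\ \tilde\sigma^r(\tilde e)\in V,\ \tilde\sigma_r(\tilde e)=G(\tilde\sigma^r(\tilde e))\}$$
onto $V$. Since $\dim\tilde E=2\tilde k+2\le r$, Sard's theorem gives $\tilde k=k$.

The critical values of $\tilde\sigma^r$ form a countable union of compact null sets. The noncritical points over $V$ are covered by countably many compact balls $B$, lying over $V$, on which $\tilde\sigma^r$ is an embedding. By Baire's theorem, one of the compact sets $\tilde\sigma^r(B\cap\tilde E_0)$ has interior. After shrinking $U$, we obtain a diffeomorphism $\Psi$ of $U$ onto an open subset of $\tilde E$ with $\tilde\sigma^{r+1}\circ\Psi=\sigma^{r+1}$. In the coordinates $\sigma^r$ and $\tilde\sigma^r$, both $Y$ and $\tilde Y$ are the field $(\sigma_1,\dots,\sigma_{r-1},G)$. Hence $\Psi_*Y=\tilde Y$, and $\tilde\sigma_j\circ\Psi=\sigma_j$ for all $j$.

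\emph{Matching the postures.} We may assume that $\Psi(U)$ has connected fibres over $\tilde S$. On one such fibre, $\tilde\sigma^m$ takes values in the image of the polynomial map
$$(\tilde P_0,\dots,\tilde P_{m-1})\colon\R^{k+3}\to\R^m.$$
By (G1), the map $\theta\circ\Psi^{-1}$ takes finitely many values on the fibre, so it is constant there. It therefore descends to a map from an open subset of $\tilde S$ to $S$. This map is a submersion between manifolds of equal dimension, and we use it to identify them locally. Since $\Psi_*Y=\tilde Y$, corresponding extremals have the same curve $\theta(s)$, and so the same $v$.

\emph{Matching the equations of motion.} The quadratic forms $|A|^2$ and $|\tilde A|^2$ agree on an open cone, hence everywhere. As $A$ has rank two, a change of body axis gives $\tilde A=A$ or $\tilde A=\bar A$. Computing the curvature of the track from \eqref{eq:motion} in both models gives, respectively,
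$$\omega(v)+Y\arg A(v)=\tilde\omega(v)\pm Y\arg A(v).$$
In the first case $\tilde\omega=\omega$, as required.

In the second case $Y\arg A(v)$ does not depend on $\lambda$. By \eqref{eq:wong}, its part linear in $\lambda$ is $\Im(\overline{A(v)}A(\Omega^\sharp_\lambda v))$, so this quadratic form in $v$ vanishes. Since $A$ and $\bar A$ are independent linear forms, $A\circ\Omega^\sharp_\lambda=cA$ with $c$ real. A skew operator has no nonzero real eigenvalue, so $c=0$ for every $\lambda$. This contradicts (G3).
\end{proof}

\subsection{Recovering the Cost}\label{sec:cost}

What remains is a question of projective rigidity. The linear system, the divisibility argument and the use of complex null vectors below follow ideas of \cite{JMZ1,JMZ2}; see also \cite{SZ}. We give a full proof because we have only an open set of extremals, and genericity only among invariant metrics.

\begin{proposition}\label{prop:cost}
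In the situation of Proposition \ref{prop:legs}, $\tilde g$ is a constant multiple of $g$ on some nonempty open set.
\end{proposition}

\begin{proof}
Put $N=g(v,v)$, $\tilde N=\tilde g(v,v)$, $\rho=\delta\tilde N/(2\tilde N)$ and $T=\tilde\nabla-\nabla$. Take one of our extremals of $g$. Let $\mu$ be $\tilde N^{1/2}$ times its multiplier as a unit speed extremal of $\tilde g$. Equations \eqref{eq:wong} for $\tilde g$ become
\begin{equation}\label{eq:mu}
\tilde g\big(\Omega_\lambda^\sharp v+T(v,v)-\rho v,\ \cdot\big)=\Omega_\mu(v,\cdot),\qquad \delta\mu=\Gamma(v)\mu+\rho\mu .
\end{equation}
Applying $(\delta-\rho)^j$ to the first equation gives $M_j\mu=R_j$, where $R_j$ is a polynomial divided by a power of $\tilde N$. By regularity and Cramer's rule, $\mu$ is rational in $(v,\lambda)$. Consequently these equations hold as rational identities over an open set of postures.

\emph{Step 1: $\rho$ is a $1$-form on $S$.} Let $q$ be an irreducible complex factor of $\tilde N$. It is $\tilde N$ itself for $k\geq 3$, and one of two distinct linear factors for $k=2$. The orders along $q=0$ of the numerator and denominator of $\mu$ are semicontinuous in $\theta$, so we may assume that they are constant.

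If $\mu=0$, then \eqref{eq:mu} shows that $\rho v$, and hence $\rho$, is polynomial. Otherwise $\mu=q^j\mu_1$ with $j\in\mathbb Z$, where $\mu_1$ is finite and nonzero at generic points of $q=0$. The second equation in \eqref{eq:mu} then shows that $(\frac12-j)\,\delta q/q$ has no pole along $q=0$. So $q$ divides $\delta q$, and again $\rho$ is polynomial.

Being homogeneous of degree one, $\rho$ is linear in $(v,\lambda)$. Its part linear in $\lambda$ is $\tilde g(\Omega^\sharp_\lambda v,v)/\tilde N$, which must be independent of $v$. It vanishes when $v$ is an eigenvector of $L=g^{-1}\tilde g$, so it vanishes identically. Thus $\rho=\rho(v)$, and $L$ commutes with every $\Omega^\sharp_\lambda$.

\emph{Step 2: the metrics are conformal.} For $k=2$ this follows because $L$ commutes with $J$. Let $k\ge3$, and let $T_0$ be the symmetric tensor with $T_0(v,v)=T(v,v)-\rho(v)v$. By \eqref{eq:mu},
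$$T_0(v,v)=L^{-1}\Omega^\sharp_\mu v-\Omega^\sharp_\lambda v,$$
and this vector is orthogonal to $v$ in both metrics.

Shrink so that the distinct eigenvalues $\alpha_1,\dots,\alpha_s$ of $L$ have constant multiplicities. Let $u$ and $w$ be $g$-unit eigenvectors for $\alpha_i$ and $\alpha_j$. Then
$$d\alpha_i(w)=(\nabla_w\tilde g)(u,u)=2\alpha_i\,g(T(u,w),u).$$
Taking $u=w$ gives $d\log\alpha_j(w)=2\rho(w)$. If $i\ne j$, the two orthogonality relations for $v=u+tw$ give, to first order in $t$,
$$2g(T_0(u,w),u)+g(T_0(u,u),w)=0,\qquad 2\alpha_i\,g(T_0(u,w),u)+\alpha_j\,g(T_0(u,u),w)=0 .$$
Hence $g(T_0(u,w),u)=0$, and $d\log\alpha_i(w)=\rho(w)$. Adding these equations gives $\rho=df$, where $f=\log(\alpha_1\cdots\alpha_s)/(s+1)$. Thus $e^{-2f}\tilde N$ is a first integral, and (G4) makes it a multiple of $N$.

In all cases we may now write $\tilde g=e^{2f}g$. Then $T(v,v)=2\,df(v)v-N\nabla f$, and with $\nu=e^{-2f}\mu$ equations \eqref{eq:mu} read
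\begin{equation}\label{eq:nu}
\Omega_\nu(v,\cdot)=\Omega_\lambda(v,\cdot)+df(v)\,g(v,\cdot)-N\,df,\qquad \delta\nu=\Gamma(v)\nu-df(v)\,\nu .
\end{equation}

\emph{Step 3: $df=0$ when $k\ge3$.} Take a null vector $v$ as in (G2). The $R_j$ are now polynomials and $(\theta,v,0)$ is regular, so $\nu$ has no pole at this point. By \eqref{eq:nu}, the components of $\Omega_{e^f\nu}(v,\cdot)\wedge g(v,\cdot)$ lie in the ideal generated by $N$ and the coordinates of $\lambda$. This ideal is preserved by $\delta$, and $\delta(e^f\nu)=\Gamma(v)e^f\nu$. Hence all $M'_j\nu$ vanish at $(\theta,v,0)$. Strong regularity gives $\nu=0$ there, and \eqref{eq:nu} gives $df(v)=0$. The same applies to nearby null vectors, which span $\C^k$.

\emph{Step 4: $df=0$ when $k=2$.} Use $b=b_\lambda$ and $a=a_\lambda$ as coordinates for $\lambda$. Along an extremal we have $\nabla_vv=bJv$, $\delta b=a(v)$ and $\nabla_va=R(v;b,a)$, where $R$ is bilinear in $v$ and $(b,a)$. Equations \eqref{eq:nu} say that
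$$b_\nu=b-df(Jv),\qquad \delta b_\nu=a_\nu(v)-df(v)\,b_\nu,\qquad \nabla_va_\nu=R(v;b_\nu,a_\nu)-df(v)\,a_\nu .$$
Put $e=a_\nu-a-2b\,df$. Differentiating the first equation and comparing with the second shows that $e(v)$ is a quadratic form in $v$ alone. Differentiating once more shows that $(\nabla_ve)(v)+b\,e(Jv)$ is a polynomial in $(v,b)$.

By the third equation, $(\nabla_ve)(v)$ is the sum of $-3\,df(v)a(v)$, a polynomial in $(v,b)$, and a term linear in $e$ whose coefficients depend only on $(\theta,v)$. Expressing $e$ through $e(v)$ and $e(Jv)$, we obtain
$$(b+b_0)\,e(Jv)=3\,df(v)\,a(v)+b_1,$$
where $b_0(\theta,v)$ and $b_1(\theta,v,b)$ are smooth for real $v\ne0$.

Suppose $df(v)\neq0$, and set $b=-b_0$. Both the right side and $\delta(b+b_0)$ are nonconstant affine functions of $a$, so we can choose $a$ to make both nonzero. At this point $\nu$ has a simple pole along $b+b_0=0$, while $\delta\nu$ has a double pole. This contradicts \eqref{eq:nu}.
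\end{proof}

Propositions \ref{prop:legs} and \ref{prop:cost} complete the proof of Theorem \ref{thm:main}. For $k=2$ the only generic property used was (G1), so the statement about markers follows as well.

\subsection{Elasticae}

Every elastica satisfies $\kappa\kappa'''-\kappa'\kappa''+\kappa^3\kappa'=0$. In terms of \eqref{eq:P}, this is
\begin{equation}\label{eq:el}
P_0P_3-P_1P_2+P_0^3P_1=0 .
\end{equation}
If the covectors with elastica tracks are dense in an open set, then \eqref{eq:el} holds identically on every fibre meeting that set.

\begin{lemma}\label{lem:Z}
If $dz$ has rank two on $D$ at a point and \eqref{eq:el} holds on the fibre there, then $Z$ divides $\delta Z$ on that fibre.
\end{lemma}

\begin{proof}
Let $\Theta=\bar Z\,\delta Z$. Modulo $Z$, recursion \eqref{eq:P} gives
$$2i\,(P_0,P_1,P_2,P_3)\equiv\big(\Theta,\,-\tfrac32\Theta^2,\,\tfrac92\Theta^3,\,-\tfrac{81}4\Theta^4\big).$$
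The left side of \eqref{eq:el} is thus congruent to $\frac{105}{32}\Theta^5$. The linear form $Z$ is prime and does not divide $\bar Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:elastica}]
We regard vector fields as linear functions on $T^*Q$, so that Lie brackets are Poisson brackets. The derivative of a function $f$ along $X$ is written $X(f)$. Let $E_1,E_2$ be an orthonormal frame of $D$ and $W=E_1+iE_2$. The Hamiltonian is $W\bar W/2$, and $\delta W=i[E_1,E_2]\,W$.

Write $Z=c_1W+c_2\bar W$. Then $\delta Z$ is $i[E_1,E_2]\,(c_1W-c_2\bar W)$ plus a quadratic form in $W,\bar W$. Since $[E_1,E_2]\notin D$, Lemma \ref{lem:Z} forces $c_1c_2=0$. So we can choose the frame to have $Z=hW$ with $h>0$, that is, $W(z)=0$ and $\bar W(z)=2h$. In case (ii) we have $E_i=X_i$ and $h=1$.

Put $K=[E_1,E_2]/h$ and $B=[W,K]/h$, and let a prime denote $h^{-1}\delta$. Then
$$z'=W,\qquad W'=iKW,\qquad K'=\Re(\bar WB),\qquad K''=K\Im(\bar WB)+\Re(\bar WB').$$
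On $|W|=1$, the function $K$ is the curvature of the track and the prime is differentiation by arc length. By homogeneity, \eqref{eq:el} becomes
\begin{equation}\label{eq:K}
KK'''-K'K''+K^3K'=0 .
\end{equation}
It follows that $K$ divides $K''$. Indeed, on the open set where it does not, \eqref{eq:K} gives $K'=Kq$ with $q$ linear, and then $K''=K(q'+q^2)$, a contradiction. Hence $K$ divides $\Re(\bar WB')$.

We claim that
\begin{equation}\label{eq:B}
B'=iqW+K(\beta W+\gamma\bar W)
\end{equation}
for a real linear function $q$, a real function $\beta$ on $Q$, and a complex function $\gamma$ on $Q$. We have $2hB'=W\,[\bar W,B]+\bar W\,[W,B]$. Complete $W,\bar W,K$ to linear coordinates on the fibres, using real additional coordinates. The terms of $B'$ containing $K$ have the form $K(\beta W+\gamma\bar W)$. The remaining part $B_0$ satisfies $\Re(\bar WB_0)=0$, so $B_0=iqW$ with $q$ real. Absorbing $K\Im\beta$ into $q$ proves the claim.

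In case (ii) we have $q=0$. Indeed, $[W,B]$ and $[\bar W,B]$ are then tangent to the fibres of $z$, as is $K$, and such fields are linearly independent of $W,\bar W$. Also $[\bar W,B]$ is real, by the Jacobi identity. So the divisibility of $\Re(\bar WB')$ by $K$ gives directly
\begin{equation}\label{eq:WB}
[\bar W,B]=2\beta K,\qquad [W,B]=2\gamma K .
\end{equation}

In both cases, \eqref{eq:K} says that
$$C=\frac{K''}K+\frac{K^2}2=\frac{K^2}2+\Im(\bar WB)+\beta|W|^2+\Re(\gamma\bar W^2)$$
is a first integral. From \eqref{eq:B} we compute
\begin{equation}\label{eq:C}
C'=(q+\beta')|W|^2+3K\Im(\gamma\bar W^2)+\Re(\gamma'\bar W^2).
\end{equation}
Here $\beta'$ and $\gamma'$ are linear in $W,\bar W$. The coefficient of $K\bar W^2$ therefore gives $\gamma=0$, and then $q=-\beta'$. In case (ii) we get $\beta'=0$, so $\beta$ is locally constant because $D$ is bracket generating. Now \eqref{eq:WB} is exactly \eqref{eq:brackets}.

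In case (i) it remains to show that $h$ is locally constant, since rescaling the metric then puts us in case (ii). By \eqref{eq:B}, the function $B_1+iB_2=B+i\beta W$ is a first integral. Since $K'=\Re(\bar W(B_1+iB_2))$, so is $B_3=K-xB_1-yB_2$. Linear first integrals are infinitesimal isometries, so $B_1,B_2,B_3$ preserve $D$ and $D+\R K$. Expanding
$$0=[K,K]=[K,B_3]+x[K,B_1]+y[K,B_2]+K(x)B_1+K(y)B_2$$
shows that $K(x)B_1+K(y)B_2\in D+\R K$. By (i), the fields $B_1,B_2$ are independent modulo $D+\R K$. Hence $K(z)=0$, and
$$0=2ih\,K(z)=[\bar W,W](z)=-2W(h).$$
As $h$ is real, it is constant along $D$, and so locally constant.

Conversely, orthonormality and \eqref{eq:brackets} give \eqref{eq:B} with $q=\gamma=0$ and $\beta$ constant. Then $C'=0$ by \eqref{eq:C}, so every track is an elastica. If $\dim Q=5$, then $K,\Re B,\Im B$ can be prescribed freely for a given $W$, and hence so can $\kappa$, $\kappa'$ and $C$.
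\end{proof}

\subsection{The Copepod}

\begin{corollary}\label{cor:copepod}
Consider the copepod \eqref{eq:copepod} with $n=2$ or $n\ge4$.
\begin{enumerate}
\item[(a)] The nondegenerate postures, to which Theorem \ref{thm:main} applies, form an open dense set.
\item[(b)] For every cost, the points of $E$ with elastica track germs form a nowhere dense set.
\item[(c)] For a generic cost, no track germ at a nondegenerate posture is an elastica.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $n=2$. By \eqref{eq:two}, $A$ has rank two exactly where $\sin2\chi\ne0$. It is shown in \cite[Section 3.1]{BCSW} that on this set the growth vector is $(2,3,5)$, except where $\tan\chi=\pm2$, where it is $(2,3,4,5)$. This gives (a). If (b) failed, then \eqref{eq:brackets} would hold on an open set. The fields $X_1,X_2$ are analytic and independent of the cost, so \eqref{eq:brackets} would hold on a whole component of $\{\sin2\chi\neq0\}$. The step would be at most three throughout that component. But each component contains postures with $\tan\chi=\pm2$.

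Let $n\ge4$. The forms $\Omega_\lambda$ are the real linear combinations of the components of
$$d\eta_1=-dC_2\wedge d\bar z,\qquad d\eta_2=\Im(d\bar C_1\wedge dz),$$
restricted to $D$. In particular, they vanish on $\ker A\times\ker A$. At the posture $\theta_j=(2j-1)\pi/n$ we have $C_1=C_2=0$, so $dz=-2\,dC_1/(3n)$ on $D$, and this form has rank two. The leg velocity $u_j=\cos2(\theta_j-\theta_1)$ satisfies $dC_1(u)=0$ and $dC_2(u)\neq0$. Hence the values $(d\eta_1,d\eta_2)(u,\cdot)$ fill $\C\times\{0\}$, while $d\eta_2\ne0$ on $D$. This posture is therefore nondegenerate, and (a) follows by analyticity.

If (b) failed, Lemma \ref{lem:Z} would apply over an open set of postures. The part of $\delta Z$ linear in $\lambda$ is $e^{i\phi}A(\Omega^\sharp_\lambda v)$, so $\Omega_\lambda^\sharp$ would preserve $\ker A$. It also maps $\ker A$ into its orthogonal complement, so it would vanish on $\ker A$. This gives $\Omega_\lambda\wedge A=0$ on an open set, and hence everywhere by analyticity. But at the posture above, $u\in\ker A$ and $d\eta_1(u,\cdot)\neq0$, a contradiction.

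For (c), the derivatives of the curvature of an elastica are polynomials in $(\kappa,\kappa',C)$. The posture takes infinitely many values along any arc of a track, so (G1) excludes an elastica arc.
\end{proof}

The resemblance to elasticae in \cite{BCSW} was observed for the flat cost and special boundary conditions, which part (b) does not exclude. For small displacements we can treat these conditions directly.

\begin{proposition}\label{prop:small}
For the two-legged copepod with flat cost and $0\le\theta_1\le\pi\le\theta_2\le2\pi$, minimize the energy among closed strokes with zero net rotation and a prescribed displacement of size $\epsilon$. The initial posture and orientation are free. For all sufficiently small $\epsilon>0$, the track of a minimizer is not an arc of an elastica.
\end{proposition}

\begin{proof}
Consider a loop of length $l$ and signed area $\mathcal A$ in the $(\chi,\zeta)$-plane, starting at $\chi=\chi_0$. Computing $d\omega$ and $dA+i\omega\wedge A$ from \eqref{eq:two} gives
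$$\Delta\phi=-\tfrac13\sin2\chi_0\,\mathcal A+O(l^3),\qquad
|\Delta z|=\frac{|\sin\chi_0\cos2\chi_0|}{3(1+\sin^2\chi_0)}\,|\mathcal A|+O(l^3).$$
Circles centered on $\chi=-\pi/2$ have $\Delta\phi=0$ by symmetry, so a minimizer has $l=O(\sqrt\epsilon)$. The second formula then bounds $|\sin\chi_0|$ and $|\mathcal A|/l^2$ from below, and the first gives $\cos\chi_0=O(l)$. After a rotation, \eqref{eq:two} becomes $\dot z=\dot\chi/2+O(l)|\dot\theta|$. Moreover, $\int\dot\chi\,dt=0$, while $\int|\dot\chi|\,dt\ge|\mathcal A|/l$ is bounded below by a multiple of $l$. As $\epsilon\to0$, the distribution of the unit tangent with respect to normalized arc length therefore tends to equal masses at $1$ and $-1$.

No sequence of elastica arcs has this property. On an elastica, the tangent angle $\psi$ moves as a pendulum, and $\kappa^2=q(\psi)$ for a trigonometric polynomial $q$ of degree at most one. Rescale each curve so that $\max|q|=1$, and pass to a subsequence on which $q$ converges. The limit has at most one double zero. So, on a fixed neighborhood of one of the directions $\pm1$, the integral of $q^{-1/2}$ over $\{q>0\}$ stays bounded. This bounds the length of each passage through that neighborhood.

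The tangent also crosses the middle third of one of the two half circles between $1$ and $-1$, and each crossing takes length at least $\pi/3$. For a pendulum, the number of passages through any direction exceeds the number of these crossings by at most two. The mass in the chosen neighborhood is thus at most a constant times the mass in the middle third. The latter tends to zero, a contradiction.
\end{proof}

\section{Discussion and Conclusions}

For a generic cost, comparing tracks is in principle a complete local test of a swimming model at nondegenerate postures. Proposition \ref{prop:chart} shows that the curvature of the tracks locally obeys one differential equation, whose order $2k+2$ counts the shape variables. The proof of Theorem \ref{thm:main} uses the tracks only through this equation. Among models with at most $k$ shape variables, the equation then fixes the hydrodynamics and the cost near a dense set of the postures concerned.

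Elasticae are a case in which the test fails, since rolling surfaces of different curvatures share them. The copepods of Corollary \ref{cor:copepod} do not belong to this case for any cost. Proposition \ref{prop:small} gives no explicit threshold, so it does not decide the particular trajectory displayed in \cite{BCSW}.

Several questions remain. Theorem \ref{thm:main} does not cover the two-legged copepod with the flat cost when the tracked point is the hinge itself. There the symmetry $(\zeta,\phi)\mapsto(\zeta+c,\phi-c)$ violates (G1), and we need a generic marker. Our argument also uses exact data on an open set of extremals, whereas an application to measured tracks would need a stability estimate. Finally, it would be interesting to have a global version of Theorem \ref{thm:main}, a version for swimmers in space, and a description of all swimmers whose tracks fail to determine them.

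\end{document}
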